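\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,bm,booktabs}
\usepackage[round]{natbib}
\usepackage{hyperref}

\newcommand{\xb}{\mathbf{x}}
\newcommand{\yb}{\mathbf{y}}
\newcommand{\zb}{\mathbf{z}}
\newcommand{\eb}{\mathbf{e}}
\newcommand{\bb}{\mathbf{b}}
\newcommand{\Ab}{\mathbf{A}}
\newcommand{\Cb}{\mathbf{C}}
\newcommand{\Kb}{\mathbf{K}}
\newcommand{\Qb}{\mathbf{Q}}
\newcommand{\Rb}{\mathbf{R}}
\newcommand{\Vb}{\mathbf{V}}
\newcommand{\Wb}{\mathbf{W}}
\newcommand{\Xb}{\mathbf{X}}
\newcommand{\Zb}{\mathbf{Z}}
\newcommand{\zet}{\bm{\zeta}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\newcommand{\cT}{\mathcal{T}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\cN}{\mathcal{N}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\EE}{\mathbb{E}}
\DeclareMathOperator{\softmax}{softmax}
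\DeclareMathOperator{\relu}{ReLU}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newtheorem{assumption}{Assumption}
\newtheorem{definition}{Definition}
\newtheorem{setting}{Setting}

\title{A Short Proof of the Neural Scaling Laws\\ of Transformer Operator Networks}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Transformers are widely used to learn operators between function spaces. Yan, Shi, Xi, Chen and Liao proved that, for H\"older operators on input classes of finite intrinsic dimension, the error of a two-block softmax Transformer decays as a power of the model size and of the data size. We give a short, self-contained proof of both laws, with the same architecture, positional encoding, input grid, weight bound, exponents and logarithmic factors. The main observation is that the first attention layer can compute any affine function of the input exactly, with controlled weights. The network therefore equals a Gaussian kernel average, and no error has to be followed through its layers. The approximation bound then comes from the fact that a distribution on $P$ points has entropy at most $\log P$, and the generalization bound from one exponential moment. The same proof gives a smaller network with better exponents.
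\end{abstract}

\section{Introduction}

Many scientific computations evaluate one map between function spaces over and over, such as the map from the initial state of a differential equation to a later state. Operator learning replaces this map by a trained network. DeepONets \citep{lu} and Fourier neural operators \citep{li} are standard choices, and Transformers \citep{vaswani} are now common as well \citep{cao,hao}. For DeepONets, \citet{liuscaling} quantify how the error decreases with the size of the model and of the training set.

The corresponding laws for Transformers are due to \citet{yan}, whose proof is the only one we know. It uses the softmax partition of unity (POU) of \citet{shiliao}, in the two-level form of \citet{shicross}. An oracle averages values of the operator over nearby anchors, and a network is built to imitate the oracle. Much of the work arises because softmax weights never vanish. A head meant to copy one token also picks up a little of every other token. These errors must be bounded, carried through a feedforward layer and a second softmax, and balanced against the target accuracy. This suggests a question:
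\begin{center}
\textit{Can the same Transformer compute the oracle exactly?}
\end{center}

It can, and this removes most of the proof. Our contributions are the following.

\begin{itemize}
\item \textbf{Approximation and model scaling.} We reprove the approximation theorem of \citet{yan} as Theorem~\ref{thm:approx}. Heads that nearly copy one input coordinate to one position form a \emph{basis} of the affine maps, so suitable value matrices cancel all leakage (Lemma~\ref{lem:affine}). What remains is a short estimate for a kernel average.

\item \textbf{Generalization and data scaling.} We reprove their generalization theorem as Theorem~\ref{thm:gen}. One exponential moment controls the random design and the noise together, and no result on empirical processes is imported.
\end{itemize}

Several ingredients come from earlier work. From \citet{yan}, \citet{shiliao} and \citet{shicross} we keep the form of the oracle, the cancellation that makes its logits affine, the indexing of heads by a source and a target with a null token as default, and the final averaging head. The oracle is a kernel average in the sense of \citet{nadaraya} and \citet{watson}. Related attention constructions appear in \citet{goel}, in \citet{liumax}, where a general linear layer precedes the attention, and in \citet{hsu}, where the anchors are stored in a prompt. \citet{cordonnier} use heads with purely positional scores to implement convolutions. Closest to our exactness argument is the preprint \citet[Appendix~B.1.1]{att}. It obtains exact realizations from constant queries and an invertible matrix of positional softmax weights, and in one example checks invertibility by diagonal dominance. Here we need a different affine function at each position, a prescribed encoding, and a bound on the inverse. The entropy inequality and the covering of a parameter cube are standard, as is the exponential-moment method for risk bounds \citep{zhang,balazs}.

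\textbf{Organization.} Section~\ref{sec:setup} fixes the model, Section~\ref{sec:main} states the theorems, and Section~\ref{sec:sketch} outlines the argument and compares it with the original. The appendices contain the remaining definitions and complete proofs.

\textbf{Notation.} We write $[m]=\{1,\dots,m\}$, $\eb_j$ for a standard basis vector, $\mathbf 1$ for the all-ones vector, and $\|\cdot\|_{\max}$ for the largest absolute entry of a matrix. A constant is \emph{structural} if it depends only on $d_1,d_2$ and the constants fixed in the assumptions and statements. In risk bounds it may also depend on the noise level $\sigma$. It never depends on $\epsilon$, $n$ or $n_y$. The symbols $\lesssim$ and $\asymp$ hide structural constants.

\section{Operator Learning Problem and Transformer Architecture}
\label{sec:setup}

The model in this section is that of \citet{yan}.

\subsection{Problem setup}

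Let $\cU$ and $\cV$ be classes of real functions on $\Omega_\cU=[0,1]^{d_1}$ and $\Omega_\cV\subseteq[0,1]^{d_2}$, respectively. The target is an operator $G:\cU\to\cV$. An input $u$ is seen only through its samples $S_{n_x}(u)=((\xb_i,u(\xb_i)))_{i\in[n_x]}$ on a fixed grid.

\begin{setting}[Data Generation]
\label{set:data}
For $i\in[n]$ and $j\in[n_y]$, draw mutually independent inputs $u_i\sim\rho_u$ in $\cU$, queries $\yb_{ij}\sim\rho_y$ in $\Omega_\cV$, and centered noises $\xi_{ij}$ with $\EE e^{t\xi_{ij}}\le e^{t^2\sigma^2/2}$ for all $t\in\RR$. The sample $\cS$ consists of the triples $(S_{n_x}(u_i),\yb_{ij},v_{ij})$, where $v_{ij}=G(u_i)(\yb_{ij})+\xi_{ij}$.
\end{setting}

We abbreviate a prediction $T(S_{n_x}(u),\yb)$ to $T(u,\yb)$. The population and empirical risks are
\[
\cL(T)=\EE_{u\sim\rho_u}\|T(u,\cdot)-G(u)\|_{L^2(\rho_y)}^2,
\qquad
\widehat\cL_\cS(T)=\frac1{nn_y}\sum_{i,j}\bigl(T(u_i,\yb_{ij})-v_{ij}\bigr)^2 .
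\]

\subsection{Transformer architecture}

Let $P\ge n_x+2$, $D\ge d_1+d_2+6$ and $\theta_t=2\pi t/P$. The $P$ input tokens and their fixed embedding $\Zb_0\in\RR^{D\times P}$ are
\begin{equation}
\label{eq:Z0}
\Xb=\begin{bmatrix}
\xb_1&\cdots&\xb_{n_x}&\mathbf 0&\mathbf 0&\cdots&\mathbf 0\\
\mathbf 0&\cdots&\mathbf 0&\yb&\mathbf 0&\cdots&\mathbf 0\\
u(\xb_1)&\cdots&u(\xb_{n_x})&0&0&\cdots&0
\end{bmatrix},
\qquad
\Zb_0=\begin{bmatrix}
\Xb\\ \eb_P^\top\\ \mathbf 0_{(D-d_1-d_2-6)\times P}\\ \mathbf 1^\top\\ \mathbf 1^\top-\eb_P^\top\\ (\sin\theta_t)_{t\in[P]}\\ (\cos\theta_t)_{t\in[P]}
\end{bmatrix}.
\end{equation}
Column $P$ is the \emph{null token}. Block $\ell$ applies a softmax attention layer $A_\ell$ and a token-wise ReLU layer $F_\ell$, both written out in Appendix~\ref{app:arch}. The network computes
\begin{equation}
\label{eq:net}
\Zb_\ell=F_\ell(A_\ell(\Zb_{\ell-1})),\qquad T_\Theta(u,\yb)=\mathbf c^\top\operatorname{vec}(\Zb_L).
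\end{equation}

\begin{definition}[Transformer Network Class]
\label{def:class}
The class $\cT(D,P,H^1,d_k^1,M_{\max})$ consists of the networks \eqref{eq:Z0}--\eqref{eq:net} with $\|\Theta\|_\infty\le M_{\max}$ whose first block has $H^1$ heads of query/key dimension $d_k^1$, and whose other sizes are
\[
L=2,\qquad d_v^1=2,\qquad H^2=d_k^2=d_v^2=1,\qquad d_{\rm ff}^1=d_{\rm ff}^2=2D .
\]
Its size $N_{\rm total}$ counts every entry, zero or not, of the embedding, the positional encoding, the layers and the readout:
\begin{equation}
\label{eq:count}
N_{\rm total}=2DH^1(d_k^1+2)+8D^2+D(2P+d_1+d_2+12).
\end{equation}
\end{definition}

\section{Main Results}
\label{sec:main}

\subsection{Assumptions}

Below, $L^2$ means $L^2(\Omega_\cU)$. H\"older norms are recalled in Appendix~\ref{app:defs}.

\begin{assumption}[Operator Continuity]
\label{as:G}
For some $L_G>0$ and $\gamma\in(0,1]$, all $u,u'\in\cU$ satisfy $\|G(u)-G(u')\|_{L^2(\rho_y)}\le L_G\|u-u'\|_{L^2}^\gamma$.
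\end{assumption}

\begin{assumption}[Input Function Class]
\label{as:U}
For some $\alpha>0$ and $B_\cU>1$, all $u\in\cU$ satisfy $\|u\|_{C^\alpha}\le B_\cU$. For some $C_1\ge1$ and $d_\cU\ge0$, and every $r\in(0,1]$, the class $\cU$ is covered by at most $C_1r^{-d_\cU}$ closed $L^2$-balls of radius $r$ with centers in $\cU$.
\end{assumption}

\begin{assumption}[Output Function Class]
\label{as:V}
For some $\beta\in(0,1]$ and $B_\cV>0$, all $v\in\cV$ satisfy $\|v\|_{C^\beta}\le B_\cV$.
\end{assumption}

\subsection{Approximation theory and model scaling law}

For a small accuracy $\epsilon>0$, set
\begin{equation}
\label{eq:radii}
r_u=\Bigl(\frac{\epsilon}{4(2^\gamma+1)L_G}\Bigr)^{1/\gamma}\le1,
\qquad
r_y=\Bigl(\frac{\epsilon}{4(2^\beta+1)B_\cV}\Bigr)^{1/\beta}\le1 .
\end{equation}
Fix any $r_u$-cover $\{\bar u_k\}_{k\in[C_U]}\subset\cU$ with $C_U\le C_1r_u^{-d_\cU}$, and any Euclidean $r_y$-cover $\{\zb_l\}_{l\in[C_V]}\subset\Omega_\cV$ with $C_V\lesssim r_y^{-d_2}$. For the latter, one may take a point of $\Omega_\cV$ from each occupied cell of a cubic mesh with cells of diameter $r_y$. Put
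\[
s_0=\frac{d_\cU}\gamma+\frac{d_2}\beta,\qquad
s_1=\frac{d_1}\alpha\Bigl(1+\frac2\gamma\Bigr),\qquad
s=s_0+2s_1,\qquad
q_M=\max\Bigl\{2s_0,\ s_1+\frac2\gamma,\ s_1+\frac2\beta\Bigr\}.
\]

\begin{theorem}[Approximation; Theorem 1 of \citealp{yan}]
\label{thm:approx}
Let Assumptions~\ref{as:G}--\ref{as:V} hold, and fix any $C_{\rm quad},C_{\rm mag}>0$. There is a structural $\epsilon_0\in(0,e^{-1}]$ such that the following holds for $0<\epsilon<\epsilon_0$. Use the Gauss--Legendre grid of order $\lceil\alpha/2\rceil$ (Definition~\ref{def:grid}) with
\[
n_x=\Bigl\lceil\Bigl(\frac{16B_\cV M_uC_{\rm quad}}{\epsilon}\Bigr)^{d_1/\alpha}\Bigr\rceil,
\qquad
M_u=\frac1{3r_u^2}\log\frac{2B_\cV C_U}{L_Gr_u^\gamma},
\]
and suppose that $P=C_UC_V+1\ge n_x+2$. Let $\cT_\epsilon$ be the class of Definition~\ref{def:class} with
\[
D=d_1+d_2+n_x+9,\quad H^1=(n_x+3)P+2,\quad d_k^1=5,\quad
M_{\max}=C_{\rm mag}\epsilon^{-q_M}(\log\epsilon^{-1})^{1+d_1/\alpha}.
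\]
Then some $T_\Theta\in\cT_\epsilon$ satisfies
\begin{equation}
\label{eq:approx}
\sup_{u\in\cU}\|T_\Theta(u,\cdot)-G(u)\|_{L^2(\rho_y)}\le\epsilon .
\end{equation}
Moreover, $P\lesssim\epsilon^{-s_0}$ and $N_{\rm total}\lesssim\epsilon^{-s}(\log\epsilon^{-1})^{2d_1/\alpha}$.
\end{theorem}

Appendix~\ref{app:approx} contains the proof. We note two consequences.

\begin{itemize}
\item \textbf{Model scaling law.} Up to logarithms, the error is at most of order $N_{\rm total}^{-1/s}$. With the values of $C_{\rm quad}$ and $C_{\rm mag}$ chosen by \citet{yan}, $\cT_\epsilon$ is exactly their class, so $P$ and $N_{\rm total}$ are the same numbers as theirs. Their additional hypothesis $s_0\ge d_1/\alpha$ is not used.

\item \textbf{A smaller network suffices.} Our construction sets most parameters of $\cT_\epsilon$ to zero. Corollary~\ref{cor:small} discards them, which improves the exponent, and it also drops the compatibility condition on $P$.
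\end{itemize}

\subsection{Generalization theory and data scaling law}

Let $\cH_\epsilon^{\rm clip}$ consist of the networks in $\cT_\epsilon$ with outputs clipped to $[-B_\cV,B_\cV]$. Let $\widehat T_\epsilon$ be a measurable minimizer of $\widehat\cL_\cS$ over $\cH_\epsilon^{\rm clip}$.

\begin{theorem}[Generalization; Theorem 2 of \citealp{yan}]
\label{thm:gen}
Consider Setting~\ref{set:data} with $n,n_y\ge2$, and put $\nu=2d_1/\alpha+1$. Under the hypotheses of Theorem~\ref{thm:approx},
\begin{equation}
\label{eq:gen}
\EE_\cS\cL(\widehat T_\epsilon)\le C_{\rm gen}\Bigl[\epsilon^2+\Bigl(1+\frac{\sigma^2}{n_y}\Bigr)\frac{\epsilon^{-s}(\log\epsilon^{-1})^{\nu}}{n}\Bigr]
\end{equation}
for a structural constant $C_{\rm gen}$. If $\epsilon=[(1+\sigma^2/n_y)(\log n)^\nu/n]^{1/(2+s)}$ meets those hypotheses, then
\begin{equation}
\label{eq:rate}
\EE_\cS\cL(\widehat T_\epsilon)\le2C_{\rm gen}\Bigl[\frac{1+\sigma^2/n_y}{n}(\log n)^\nu\Bigr]^{\frac2{2+s}} .
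\end{equation}
\end{theorem}

Appendix~\ref{app:gen} contains the proof. The bound \eqref{eq:rate} is the data scaling law $n^{-2/(2+s)}$, with the original logarithmic factor and the original dependence on $n_y$.

\section{Proof Sketch}
\label{sec:sketch}

\subsection{Proof sketch of Theorem~\ref{thm:approx}}

$\bullet$ \textbf{Step 1: Oracle approximation (Appendix~\ref{app:oracle}).}
We average the values $G(\bar u_k)(\zb_l)$ with Gaussian weights, measuring distances between inputs directly on the grid. The weights have entropy at most $\log P$, which forces the average anchor to be almost as close as the nearest one. H\"older continuity then bounds the error.

\smallskip\noindent
$\bullet$ \textbf{Step 2: Exact realization (Appendix~\ref{app:real}).}
Take a head with scalar keys that are largest at token $i$ and smallest at the null token. A positive query selects the largest key and a negative query the smallest. If the query is positive only at position $j$, the head nearly copies token $i$ to position $j$ and writes nearly zero elsewhere. These maps are a small perturbation of the standard basis of the affine maps, so they are a basis too. The first layer can thus produce the oracle's logits and values exactly, and the second layer takes the average.

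\subsection{Proof sketch of Theorem~\ref{thm:gen}}

The network is a formula of fixed depth, so its Lipschitz constant in $\Theta$ is polynomial in its size and weight bound. This bounds the covering number. For a fixed predictor, a quarter of the risk minus the empirical excess risk has an exponential moment at most one. Summing this moment over a cover bounds the risk of the minimizer. Table~\ref{tab:compare} lists what each step replaces.

\begin{table}[ht]
\centering\small
\begin{tabular}{p{0.16\linewidth}p{0.44\linewidth}p{0.30\linewidth}}
\toprule
Step & \citet{yan}, in their numbering & This paper\\
\midrule
Localization & Near/far splitting for each POU (Lemmas 1, 2) & Entropy is at most $\log P$\\
Discretization & Quadrature of products, then perturbation of the softmax (Lemmas 3--5) & Comparison of two seminorms\\
First attention layer & Three kinds of heads, $n_x+3$ approximate feature rows (Lemma 7) & One kind of head, two exact rows\\
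Later layers & Logit assembly, suppression of the null token, error propagation (Lemmas 8, 9, Appendix B.3) & One averaging head, no error terms\\
Estimation & Separate noise and design bounds, based on two lemmas of \citet{liuscaling} & One exponential moment\\
\bottomrule
\end{tabular}
\caption{The two proofs, step by step.}
\label{tab:compare}
\end{table}

\section{Conclusion}

The two-block Transformer of \citet{yan} computes softmax averages with affine logits exactly. Given this fact, both of their scaling laws follow from elementary estimates.

Limitation: as in the original work, the results are upper bounds and do not address training algorithms. We do not track the numerical values of $\epsilon_0$ and $C_{\rm gen}$, and we do not claim that the exponent in Corollary~\ref{cor:small} is optimal.

\begin{thebibliography}{99}\small
\bibitem[arXiv:2612.28866(2026)]{att} \emph{Approximation theory for Transformers}. Preprint, arXiv:2612.28866, 2026.
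\bibitem[Bal\'azs et~al.(2016)]{balazs} G.~Bal\'azs, A.~Gy\"orgy and C.~Szepesv\'ari. Chaining bounds for empirical risk minimization. arXiv:1609.01872, 2016.
\bibitem[Cao(2021)]{cao} S.~Cao. Choose a Transformer: Fourier or Galerkin. \emph{NeurIPS}, 2021.
\bibitem[Cordonnier et~al.(2020)]{cordonnier} J.-B.~Cordonnier, A.~Loukas and M.~Jaggi. On the relationship between self-attention and convolutional layers. \emph{ICLR}, 2020.
\bibitem[Davis and Rabinowitz(1984)]{davis} P.~J.~Davis and P.~Rabinowitz. \emph{Methods of Numerical Integration}, 2nd edition. Academic Press, 1984.
\bibitem[Goel and Bartlett(2023)]{goel} G.~Goel and P.~Bartlett. Can a Transformer represent a Kalman filter? arXiv:2312.06937, 2023.
\bibitem[Hao et~al.(2023)]{hao} Z.~Hao et al. GNOT: A general neural operator transformer for operator learning. \emph{ICML}, 2023.
\bibitem[Hsu and Lai(2026)]{hsu} A.~Hsu and R.~Lai. Training-free universal approximation by prompting random transformers. arXiv:2608.09558, 2026.
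\bibitem[Li et~al.(2021)]{li} Z.~Li et al. Fourier neural operator for parametric partial differential equations. \emph{ICLR}, 2021.
\bibitem[Liu et~al.(2024)]{liuscaling} H.~Liu, Z.~Zhang, W.~Liao and H.~Schaeffer. Neural scaling laws of deep ReLU and deep operator network: A theoretical study. Preprint, 2024.
\bibitem[Liu et~al.(2025)]{liumax} H.~Liu, J.~Y.-C.~Hu, Z.~Song and H.~Liu. Attention mechanism, max-affine partition, and universal approximation. arXiv:2504.19901, 2025.
\bibitem[Lu et~al.(2021)]{lu} L.~Lu, P.~Jin, G.~Pang, Z.~Zhang and G.~E.~Karniadakis. Learning nonlinear operators via DeepONet based on the universal approximation theorem of operators. \emph{Nature Machine Intelligence}, 3:218--229, 2021.
\bibitem[Nadaraya(1964)]{nadaraya} E.~A.~Nadaraya. On estimating regression. \emph{Theory of Probability and Its Applications}, 9:141--142, 1964.
\bibitem[Shi et~al.(2026)]{shicross} Z.~Shi, R.~Lai, A.~Cloninger and W.~Liao. Transformers as cross-task learners: Shared structure drives sample efficiency in in-context learning. arXiv:2609.29060, 2026.
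\bibitem[Shi and Liao(2026)]{shiliao} Z.~Shi and W.~Liao. Learning theory of Transformers: Local-to-global approximation via softmax partition of unity. arXiv:2605.08811, 2026.
\bibitem[Vaswani et~al.(2017)]{vaswani} A.~Vaswani et al. Attention is all you need. \emph{NeurIPS}, 2017.
\bibitem[Watson(1964)]{watson} G.~S.~Watson. Smooth regression analysis. \emph{Sankhy\=a A}, 26:359--372, 1964.
\bibitem[Yan et~al.(2026)]{yan} H.~Yan, Z.~Shi, Y.~Xi, P.~Chen and W.~Liao. Neural scaling laws of Transformer operator network. arXiv:2609.33533, 2026.
\bibitem[Zhang(2006)]{zhang} T.~Zhang. Information-theoretic upper and lower bounds for statistical estimation. \emph{IEEE Transactions on Information Theory}, 52:1307--1321, 2006.
\end{thebibliography}

\appendix

\section{Additional Definitions, Transformer Layers, and an Extension}

\subsection{Additional Definitions}
\label{app:defs}

With $m_\alpha=\lceil\alpha\rceil-1$, the norm $\|f\|_{C^\alpha}$ is the sum of the supremum norms of all derivatives of order at most $m_\alpha$, plus the largest $(\alpha-m_\alpha)$-H\"older seminorm of a derivative of order $m_\alpha$. For a class $\cH$ of predictors, $\cN(\eta,\cH)$ is the least size of a subset of $\cH$ that is $\eta$-dense for the supremum norm on $\cU\times\Omega_\cV$.

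The $g$-point Gauss--Legendre rule on an interval has interior nodes and positive weights, and is exact for polynomials of degree at most $2g-1$ \citep[Section~2.7]{davis}.

\begin{definition}[Gauss--Legendre Grid of Order $g$]
\label{def:grid}
For $n_x\ge g^{d_1}$, let $J=\lfloor n_x^{1/d_1}/g\rfloor$. Cut $[0,1]^{d_1}$ into $J^{d_1}$ equal cubes and place the tensor-product $g$-point rule on each. Add nodes of weight zero until there are $n_x$ nodes $\xb_i$. Their weights $w_i\ge0$ sum to one, and we write
\[
\langle f,h\rangle_{n_x}=\sum_iw_if(\xb_i)h(\xb_i),\qquad\|f\|_{n_x}=\langle f,f\rangle_{n_x}^{1/2}.
\]
\end{definition}

\subsection{Transformer Layers}
\label{app:arch}

Head $h\in[H^\ell]$ of block $\ell$ has matrices $\Kb^h,\Qb^h\in\RR^{d_k^\ell\times D}$ and $\Vb^h\in\RR^{d_v^\ell\times D}$. It returns
\[
\Vb^h\Zb\Ab^h,\qquad \Ab^h=\softmax\bigl((\Kb^h\Zb)^\top\Qb^h\Zb\bigr),
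\]
where $\softmax(\mathbf a)_t=e^{a_t}/\sum_{t'}e^{a_{t'}}$ acts on each column. The layer $A_\ell$ stacks these outputs and multiplies on the left by $\Wb_\ell^O\in\RR^{D\times H^\ell d_v^\ell}$. The feedforward layer has $d_{\rm ff}^\ell$ hidden units:
\[
F_\ell(\Zb)=\Wb_\ell^2\relu(\Wb_\ell^1\Zb+\bb_\ell^1\mathbf 1^\top)+\bb_\ell^2\mathbf 1^\top\in\RR^{D\times P}.
\]
The vector $\Theta$ lists the entries of all these matrices and biases and of the readout $\mathbf c\in\RR^{DP}$.

\subsection{Extension to a Smaller Network}

\begin{corollary}[Scaling with Constant Embedding Dimension]
\label{cor:small}
Let Assumptions~\ref{as:G}--\ref{as:V} hold, and put $b=d_1/(\alpha\gamma)$ and $s_*=b+\max\{s_0,b\}$, so that $s_*<s$. For every sufficiently small $\epsilon$, there are a Gauss--Legendre grid and a class as in Definition~\ref{def:class}, with $D=d_1+d_2+6$ and $N_{\rm total}\lesssim\epsilon^{-s_*}$, that contains a network satisfying \eqref{eq:approx}. Its clipped empirical risk minimizer satisfies \eqref{eq:gen} with $(s,\nu)$ replaced by $(s_*,1)$.
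\end{corollary}

The proof is in Appendix~\ref{app:cor}.

\section{Proof of Theorem~\ref{thm:approx}: Approximation and Model Scaling}
\label{app:approx}

The lemmas stated here and in Appendix~\ref{app:gen} are proved in Appendix~\ref{app:lemmas}. They allow any sequence length $P\ge\max\{C_UC_V,n_x+2\}$ and any $D\ge d_1+d_2+6$.

\subsection{Oracle Approximation}
\label{app:oracle}

Define probability vectors $\varphi(u)$ on $[C_U]$ and $\psi(\yb)$ on $[C_V]$, and the oracle $\widetilde G$, by
\begin{gather*}
\varphi_k(u)\propto P^{-\|u-\bar u_k\|_{n_x}^2/r_u^2},\qquad
\psi_l(\yb)\propto P^{-\|\yb-\zb_l\|_2^2/r_y^2},\\
\widetilde G(u)(\yb)=\sum_{k,l}\varphi_k(u)\,\psi_l(\yb)\,G(\bar u_k)(\zb_l).
\end{gather*}

\begin{lemma}[Grid Norm]
\label{lem:grid}
On the grid of order $g$, every $f\in C^\alpha(\Omega_\cU)$ satisfies
\[
\bigl|\|f\|_{n_x}-\|f\|_{L^2}\bigr|\le C(d_1,\alpha,g)\,\|f\|_{C^\alpha}\,n_x^{-\min\{\alpha,g\}/d_1}.
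\]
\end{lemma}

\begin{lemma}[Oracle Error]
\label{lem:oracle}
Suppose that
\begin{equation}
\label{eq:resolve}
\bigl|\|u-u'\|_{n_x}-\|u-u'\|_{L^2}\bigr|\le r_u\qquad\text{for all }u,u'\in\cU .
\end{equation}
Then $\|\widetilde G(u)-G(u)\|_{L^2(\rho_y)}\le\epsilon$ for every $u\in\cU$.
\end{lemma}

\subsection{Exact Transformer Realization}
\label{app:real}

Collect the input in the column vector
\[
\zet=(u(\xb_1),\dots,u(\xb_{n_x}),\yb^\top,1)^\top\in\RR^m,\qquad m=n_x+d_2+1 .
\]
A row of $P$ affine functions of the input is then $\zet^\top\Cb$ for some $\Cb\in\RR^{m\times P}$.

\begin{lemma}[Attention Computes Affine Maps Exactly]
\label{lem:affine}
For all $\Cb,\Cb'\in\RR^{m\times P}$ there is an attention layer $A_1$ with $(n_x+1)P$ heads, $d_k^1=1$ and $d_v^1=2$ such that, for every input, the rows of $A_1(\Zb_0)$ are $\zet^\top\Cb,\ \zet^\top\Cb',\ \mathbf 0,\dots,\mathbf 0$. Its parameters are bounded in absolute value by
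\[
\max\bigl\{P^2\sqrt{\log(2mP^2)},\ 2\|\Cb\|_{\max},\ 2\|\Cb'\|_{\max}\bigr\}.
\]
\end{lemma}

\begin{lemma}[The Oracle Is a Transformer]
\label{lem:real}
For any $H^1\ge(n_x+1)P$ and $d_k^1\ge1$, some network with the sizes of Definition~\ref{def:class} satisfies $T_\Theta(u,\yb)=\widetilde G(u)(\yb)$ for all $u$ and $\yb$, with
\[
\|\Theta\|_\infty\lesssim(P^2+r_u^{-2}+r_y^{-2})\log P .
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:approx}}

\begin{proof}
Since $1\le C_U\le C_1r_u^{-d_\cU}$, we have $M_u\asymp r_u^{-2}\log\epsilon^{-1}$ for small $\epsilon$. Hence
\[
n_x\asymp\epsilon^{-s_1}(\log\epsilon^{-1})^{d_1/\alpha},\qquad
P\lesssim\epsilon^{-s_0},\qquad
N_{\rm total}\lesssim n_x^2P\lesssim\epsilon^{-s}(\log\epsilon^{-1})^{2d_1/\alpha},
\]
where the last bound uses \eqref{eq:count}. The grid has order at least $\alpha/2$, so Lemma~\ref{lem:grid} bounds the left side of \eqref{eq:resolve} by a structural multiple of $n_x^{-\alpha/(2d_1)}\lesssim\sqrt\epsilon\,r_u$. Thus \eqref{eq:resolve} holds for small $\epsilon$. Lemmas~\ref{lem:oracle} and~\ref{lem:real} now give a network of the required sizes that satisfies \eqref{eq:approx}, with
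\[
\|\Theta\|_\infty\lesssim(\epsilon^{-2s_0}+\epsilon^{-2/\gamma}+\epsilon^{-2/\beta})\log\epsilon^{-1}\lesssim\epsilon^{-q_M}\log\epsilon^{-1}.
\]
For small $\epsilon$ this is below $M_{\max}$, which carries the extra factor $(\log\epsilon^{-1})^{d_1/\alpha}$.
\end{proof}

\section{Proof of Theorem~\ref{thm:gen}: Generalization and Data Scaling}
\label{app:gen}

\subsection{Covering Number and Risk Bound}

\begin{lemma}[Covering Number]
\label{lem:cover}
Let $\cH$ be the clipped version of a class in Definition~\ref{def:class}, and let $R=\max\{N_{\rm total},M_{\max},B_\cU\}$. Then $\log\cN(\eta,\cH)\le N_{\rm total}\log(R^{110}/\eta)$ for $0<\eta\le1$.
\end{lemma}

\begin{lemma}[Risk of the Empirical Minimizer]
\label{lem:erm}
In Setting~\ref{set:data}, let $\widehat T$ minimize $\widehat\cL_\cS$ over a class $\cH$ of predictors with values in $[-B_\cV,B_\cV]$. For every $\eta>0$,
\[
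\EE_\cS\cL(\widehat T)\le4\inf_{T\in\cH}\cL(T)+16\Bigl(B_\cV^2+\frac{\sigma^2}{n_y}\Bigr)\frac{\log\cN(\eta,\cH)}n+(20B_\cV+8\sigma)\eta .
\]
\end{lemma}

\subsection{Proof of Theorem~\ref{thm:gen}}

\begin{proof}
Because $|G(u)(\yb)|\le B_\cV$, clipping cannot increase the error, and Theorem~\ref{thm:approx} gives $\inf_{\cH_\epsilon^{\rm clip}}\cL\le\epsilon^2$. The number $R$ is at most polynomial in $1/\epsilon$, so Lemma~\ref{lem:cover} gives
\[
\log\cN(\epsilon^2,\cH_\epsilon^{\rm clip})\lesssim N_{\rm total}\log\epsilon^{-1}\lesssim\epsilon^{-s}(\log\epsilon^{-1})^\nu .
\]
Lemma~\ref{lem:erm} with $\eta=\epsilon^2$ proves \eqref{eq:gen}. For the stated choice of $\epsilon$, the inequalities $\log n\ge1/n$ and $\nu\le s+1$ give $\epsilon^{2+s}\ge n^{-1-\nu}\ge n^{-2-s}$. Hence $\log\epsilon^{-1}\le\log n$, so the second term in the bracket of \eqref{eq:gen} is at most $\epsilon^2$. This proves \eqref{eq:rate}.
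\end{proof}

\subsection{Proof of Corollary~\ref{cor:small}}
\label{app:cor}

\begin{proof}
Use the grid of order $\lceil\alpha\rceil$. By Lemma~\ref{lem:grid}, \eqref{eq:resolve} holds for some $n_x\asymp r_u^{-d_1/\alpha}\asymp\epsilon^{-b}$. Take $P=\max\{C_UC_V,n_x+2\}$, $D=d_1+d_2+6$, $H^1=(n_x+1)P$ and $d_k^1=1$. Let $M_{\max}$ be the bound in Lemma~\ref{lem:real}, which is at most polynomial in $1/\epsilon$. Lemmas~\ref{lem:oracle} and~\ref{lem:real} give \eqref{eq:approx}, and \eqref{eq:count} gives $N_{\rm total}\lesssim n_xP\lesssim\epsilon^{-s_*}$. Lemmas~\ref{lem:cover} and~\ref{lem:erm} with $\eta=\epsilon^2$ give the risk bound.
\end{proof}

\section{Proofs of Supporting Lemmas}
\label{app:lemmas}

\subsection{Proofs for the Oracle Approximation}

\begin{proof}[Proof of Lemma~\ref{lem:grid}]
Let $a=\min\{\alpha,g\}$. On each cube, let $h$ be the Taylor polynomial of $f$ at the center, of degree $\lceil a\rceil-1\le g-1$. Taylor's theorem gives $\sup|f-h|\le C(d_1,\alpha,g)\|f\|_{C^\alpha}J^{-a}$. The quadrature is exact for $h^2$, so $\|h\|_{n_x}=\|h\|_{L^2}$. Both seminorms are at most the supremum norm, and therefore $|\|f\|_{n_x}-\|f\|_{L^2}|\le2\sup|f-h|$. Finally, $J\ge n_x^{1/d_1}/(2g)$.
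\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:oracle}]
Consider at most $P$ numbers $a_k\ge0$ with minimum $a_*$, and the probabilities $p_k\propto P^{-a_k^2/r^2}$. Then $p_k\le P^{-(a_k^2-a_*^2)/r^2}$. Take logarithms and average. Since the entropy of $p$ is at most $\log P$,
\[
\sum_kp_k(a_k^2-a_*^2)\le\frac{r^2}{\log P}\sum_kp_k\log\frac1{p_k}\le r^2 .
\]
By Cauchy--Schwarz, $\sum_kp_ka_k\le a_*+r$.

Apply this to $\varphi$, for which $a_*\le2r_u$ by \eqref{eq:resolve}, and to $\psi$, for which $a_*\le r_y$. Using \eqref{eq:resolve} once more to return to $L^2$, we obtain
\[
\sum_k\varphi_k(u)\|u-\bar u_k\|_{L^2}\le4r_u,\qquad\sum_l\psi_l(\yb)\|\yb-\zb_l\|_2\le2r_y .
\]
Now write $\widetilde G(u)(\yb)-G(u)(\yb)$ as
\[
\sum_k\varphi_k(u)\bigl[G(\bar u_k)(\yb)-G(u)(\yb)\bigr]+\sum_{k,l}\varphi_k(u)\psi_l(\yb)\bigl[G(\bar u_k)(\zb_l)-G(\bar u_k)(\yb)\bigr].
\]
The weights $\varphi_k(u)$ do not depend on $\yb$. By the triangle inequality, Assumption~\ref{as:G} and concavity of $t^\gamma$, the first sum has $L^2(\rho_y)$-norm at most $L_G(4r_u)^\gamma$. By Assumption~\ref{as:V} and concavity of $t^\beta$, the second is at most $B_\cV(2r_y)^\beta$ in absolute value at every $\yb$. By \eqref{eq:radii}, these two bounds are at most $\epsilon/2$ and $\epsilon/4$.
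\end{proof}

\subsection{Proofs for the Transformer Realization}

\begin{proof}[Proof of Lemma~\ref{lem:affine}]
Put $\delta=1/(2mP)$, $\Delta=4/P^2\le1$ and $\kappa=\Delta^{-1}\sqrt{\log(P/\delta)}$. For $t\ne t'$ in $[P]$,
\[
\cos(\theta_t-\theta_{t'})\le1-2\sin^2(\pi/P)\le1-2\Delta .
\]

\noindent\textbf{Step 1: The heads.}
For $(i,j)\in[n_x+1]\times[P]$, let head $(i,j)$ give token $t$ the key $\kappa\mathsf k_t$ and the query $\kappa\mathsf q_t$, where
\[
\mathsf k_t=\cos(\theta_t-\theta_i)-3\cdot1_{\{t=P\}},\qquad
\mathsf q_t=\cos(\theta_t-\theta_j)-1+\Delta .
\]
The keys and queries are linear combinations of the positional rows of $\Zb_0$, with coefficients of size at most $3\kappa\le P^2\sqrt{\log(2mP^2)}$. In particular, the attention matrix $\Ab^{i,j}$ does not depend on the input.

Since $i<P$, the sequence $\mathsf k$ is largest at $i$ and smallest at $P$, each time by a margin of at least $\Delta$. Also $\mathsf q_j=\Delta$, while $\mathsf q_t\le-\Delta$ for $t\ne j$. So the highest score belongs to token $i$ in column $j$, and to token $P$ in every other column, by a margin of at least $\kappa^2\Delta^2=\log(P/\delta)$. Each column of $\Ab^{i,j}$ therefore puts mass at least $1-\delta$ on that token.

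\smallskip\noindent\textbf{Step 2: The heads give a basis.}
Each coordinate $\zeta_a$ occupies a position $(\varrho_a,i_a)$ of $\Zb_0$ with $i_a\le n_x+1$. For the samples and the query this is their position in $\Xb$. For the constant $1$ we take the first entry of the row $\mathbf 1^\top-\eb_P^\top$. By \eqref{eq:Z0}, row $\varrho_a$ of $\Zb_0$ equals $\zet^\top\Rb_a$ for a fixed matrix $\Rb_a\in\{0,1\}^{m\times P}$ whose column $i_a$ is $\eb_a$ and whose column $P$ is zero. Step~1 then gives
\[
\|\Rb_a\Ab^{i_a,j}-\eb_a\eb_j^\top\|_{\max}\le\delta\qquad(a\in[m],\ j\in[P]).
\]
Hence the linear map $\Phi(\Wb)=\sum_{a,j}W_{aj}\Rb_a\Ab^{i_a,j}$ from $\RR^{m\times P}$ to itself satisfies
\[
\|\Phi(\Wb)-\Wb\|_{\max}\le mP\delta\,\|\Wb\|_{\max}=\tfrac12\|\Wb\|_{\max}.
\]
Thus $\Phi$ is injective, hence invertible, and $\Wb=\Phi^{-1}(\Cb)$ satisfies $\|\Wb\|_{\max}\le2\|\Cb\|_{\max}$.

Let the first row of the value matrix of head $(i,j)$ be $\sum_{a:\,i_a=i}W_{aj}\eb_{\varrho_a}^\top$. The positions $(\varrho_a,i_a)$ are distinct, so its entries are bounded by $\|\Wb\|_{\max}$. The first output rows of all heads sum to
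\[
\sum_{a,j}W_{aj}\,\zet^\top\Rb_a\Ab^{i_a,j}=\zet^\top\Phi(\Wb)=\zet^\top\Cb .
\]
Define the second value rows in the same way from $\Cb'$. A zero--one matrix $\Wb_1^O$ places the two sums in rows $1$ and $2$ and leaves the other rows zero.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:real}]
Choose a surjection $j\mapsto(k_j,l_j)$ from $[P]$ onto $[C_U]\times[C_V]$, and let $\mu_j$ be the number of indices with the same image as $j$. Define the logits
\[
\Xi_j=\frac{\log P}{r_u^2}\bigl(2\langle u,\bar u_{k_j}\rangle_{n_x}-\|\bar u_{k_j}\|_{n_x}^2\bigr)
+\frac{\log P}{r_y^2}\bigl(2\yb^\top\zb_{l_j}-\|\zb_{l_j}\|_2^2\bigr)-\log\mu_j .
\]
Completing the squares shows that $e^{\Xi_j}$ equals $\varphi_{k_j}(u)\psi_{l_j}(\yb)/\mu_j$ times a factor independent of $j$. The numbers $\varphi_{k_j}(u)\psi_{l_j}(\yb)/\mu_j$ sum to one, so
\begin{equation}
\label{eq:average}
\sum_{j=1}^P\softmax(\Xi)_j\,G(\bar u_{k_j})(\zb_{l_j})=\widetilde G(u)(\yb).
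\end{equation}

The logits and the constants $G(\bar u_{k_j})(\zb_{l_j})$ are linear in $\zet$, with coefficients of size $\lesssim(r_u^{-2}+r_y^{-2})\log P$. By Lemma~\ref{lem:affine}, $A_1$ can write them in rows $1$ and $2$. Set any surplus heads and key/query rows to zero.

Since $z=\relu(z)-\relu(-z)$, a feedforward layer of width $2D$ can be the identity. Let $F_1$ be the identity with output bias $\eb_3$, so that row $3$ of $\Zb_1$ is $\mathbf 1^\top$. In the second block take $\Kb=\eb_1^\top$, $\Vb=\eb_2^\top$, $\Qb=\eb_3^\top$ and $\Wb_2^O=\eb_1$, and let $F_2$ be the identity. Every entry of the first row of $\Zb_2$ is then \eqref{eq:average}, and $\mathbf c=\eb_1$ reads it out. All parameters outside $A_1$ lie in $\{0,\pm1\}$. The bound on $\|\Theta\|_\infty$ follows from Lemma~\ref{lem:affine}, because $m\le P+d_2$ and $P\ge3$.
\end{proof}

\subsection{Proofs for the Generalization Bound}

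\begin{proof}[Proof of Lemma~\ref{lem:cover}]
Say that a matrix depending on $\Theta$ has \emph{order} $a\ge1$ if, uniformly in $(u,\yb)$, its entries are bounded by $R^a$ and are $R^a$-Lipschitz for $\|\cdot\|_\infty$ on the parameter cube. The matrix $\Zb_0$ and all parameter matrices have order $1$. All matrix dimensions are at most $R$, and $R\ge2$. So if two matrices have orders $a$ and $a'$, their product has order $a+a'+2$ and their sum has order $\max\{a,a'\}+1$. Stacking, ReLU and clipping preserve the order. So does softmax, since each coordinate $p_t$ lies in $[0,1]$ and has a gradient of $\ell^1$-norm $2p_t(1-p_t)\le1$.

If a block receives an input of order $a$, its scores have order $2a+8$, its heads $3a+13$, and its output $3a+24$. Thus $\Zb_1$, $\Zb_2$ and the prediction have orders $27$, $105$ and $108$. A grid with $\lceil R^{109}/\eta\rceil\le R^{110}/\eta$ values per parameter is $\eta R^{-108}$-dense in the parameter cube, and so yields an $\eta$-dense subset of $\cH$.
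\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:erm}]
Write $B=B_\cV$ and $\tau=1/(4B^2+4\sigma^2/n_y)$. For a fixed $T\in\cH$, let $f_{ij}=T(u_i,\yb_{ij})-G(u_i)(\yb_{ij})\in[-2B,2B]$ and
\[
Q_i=\frac1{n_y}\sum_jf_{ij}^2,\qquad
E_i=Q_i-\frac2{n_y}\sum_j\xi_{ij}f_{ij},\qquad
\cE(T)=\frac1n\sum_iE_i .
\]
Then $\cE(T)=\widehat\cL_\cS(T)-(nn_y)^{-1}\sum_{i,j}\xi_{ij}^2$, so $\widehat T$ minimizes $\cE$. Since $\EE\,\cE(T)=\cL(T)$, it follows that $\EE\,\cE(\widehat T)\le\inf_\cH\cL$.

Condition on the inputs and queries. The sub-Gaussian bound, together with $2\tau\sigma^2/n_y\le\frac12$ and $0\le\tau Q_i\le1$, gives
\[
\EE_\xi\,e^{-\tau E_i}\le\exp\Bigl(-\tau Q_i+\frac{2\tau^2\sigma^2}{n_y}Q_i\Bigr)\le e^{-\tau Q_i/2}\le1-\frac{\tau Q_i}4 .
\]
As $\EE Q_i=\cL(T)$, we get $\EE e^{-\tau E_i}\le e^{-\tau\cL(T)/4}$. The $E_i$ are independent, so $Y(T)=\frac14\cL(T)-\cE(T)$ satisfies $\EE e^{n\tau Y(T)}\le1$. For a smallest $\eta$-dense subset $\cH_\eta\subset\cH$, Jensen's inequality now yields
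\[
\EE\max_{T\in\cH_\eta}Y(T)\le\frac1{n\tau}\log\sum_{T\in\cH_\eta}\EE e^{n\tau Y(T)}\le\frac{\log\cN(\eta,\cH)}{n\tau}.
\]
Moving $T$ within $\cH$ by at most $\eta$ in supremum norm changes each squared error by at most $4B\eta$. It therefore changes $Y(T)$ by at most $5B\eta+2\eta(nn_y)^{-1}\sum_{i,j}|\xi_{ij}|$. Since $\EE|\xi_{ij}|\le\sigma$,
\[
\tfrac14\EE\cL(\widehat T)=\EE\,\cE(\widehat T)+\EE Y(\widehat T)\le\inf_\cH\cL+\frac{\log\cN(\eta,\cH)}{n\tau}+(5B+2\sigma)\eta .
\]
Multiplying by $4$ proves the lemma.
\end{proof}

\end{document}
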